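\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\COV}{\mathrm{COV}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\A}{\mathcal{A}}
\numberwithin{equation}{section}

\title{The size of the fluctuation of the LCS of two sequences of long blocks with fixed block counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Matzinger and Torres showed that the length of the Longest Common Subsequence (LCS) of two binary strings of i.i.d.\ blocks, with equiprobable lengths $l-1,l,l+1$ and $l$ large, has variance linear in the length $n$ of the strings. Their random modification changes the number of blocks of each length. We find the order of the variance which remains when these numbers are fixed in both strings. Let the block lengths minus $l$ range over a fixed finite set of at least two integers, with the same positive limiting frequencies in the two strings. For every large $l$ and all sufficiently large $n$, this variance lies between $cn/l^3$ and $Cn/l^3$, with constants independent of $l$. The lower bound comes from a random modification which only exchanges two block lengths. The upper bound gains a factor $l^2$ over the Efron--Stein inequality. In particular, for $N$ i.i.d.\ blocks with equiprobable lengths $l$ and $l+1$, the insertion--deletion distance has variance of order $N/l^2$ as $N\to\infty$, although changing any one block length changes it by exactly one.
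\end{abstract}

\section{Model and main results}

All strings in this paper are binary. A {\it block} is a maximal run of equal symbols, and $L:=|{\rm LCS}(X,Y)|$ is the length of a longest common subsequence of $X$ and $Y$.

Fix a finite set $\A\subset\mathbb{Z}$ with at least two elements, and a probability distribution $\mu$ which gives positive mass to each of them. Let $l$ be a large integer. The string $X$ consists of $a$ blocks of lengths $l+\xi_1,\dots,l+\xi_a$, and $Y$ consists of $b$ blocks of lengths $l+\eta_1,\dots,l+\eta_b$, where $\xi_i,\eta_j\in\A$. The first symbols are fixed arbitrarily. We consider two distributions.
\begin{itemize}
\item In the {\it i.i.d.\ model} all the $\xi_i$ and $\eta_j$ are independent, with laws $\mu_X$ and $\mu_Y$ respectively.
\item In the {\it shuffled model} the {\it block counts}, that is the numbers of blocks of each length in $X$ and in $Y$, are prescribed. The two lists of lengths are put in independent uniformly random orders. Here $\mu_X$ and $\mu_Y$ denote the prescribed frequencies.
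\end{itemize}
We keep $l$ fixed and let the other data run through any sequence such that
\begin{equation}\label{regime}
N\to\infty,\qquad a/N\to1,\qquad b/N\to1,\qquad \mu_X\to\mu,\qquad\mu_Y\to\mu .
\end{equation}

\begin{example}
Take $l=3$ and $\A=\{-1,0,1\}$. If $X$ starts with $0$ and has one block of each length, then in the shuffled model it is uniform on six strings. Two of them are $001110000$ and $000011000$.
\end{example}

The study of the variance of the LCS goes back to Chv\'atal and Sankoff \cite{CS}. For i.i.d.\ letters Steele \cite{St} obtained a linear upper bound from the Efron--Stein inequality, and Waterman \cite{W} conjectured that the order is linear. Matzinger and Torres \cite{MT1,MT2} proved linear order for long i.i.d.\ blocks with $\mu$ uniform on $\{-1,0,1\}$. They give length $l$ to one block of length $l-1$ and one of length $l+1$. This tends to increase the LCS, which therefore inherits the fluctuation of a block count. In the general form of the method \cite{LMT}, one bounds the variance of the conditional expectation given the counts and discards the conditional variance. Our main result gives the order of the discarded term.

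\begin{theorem}\label{main}
There exist $c,C,l_0>0$, depending only on $\mu$, such that for every $l\ge l_0$ the shuffled model satisfies, under \eqref{regime},
\[ c\,\frac{N}{l^2}\le \VAR[L]\le C\,\frac{N}{l^2}\]
for $N$ large enough.
\end{theorem}

By a {\it count-preserving modification} we mean a random rearrangement $\tilde X$ of the block lengths of $X$, made without looking at $Y$. Put $\tilde L:=|{\rm LCS}(\tilde X,Y)|$, and let $\rho$ be the density of the law of $\tilde X$ with respect to the law of $X$. Since $\E[\tilde L-L]=\COV[L,\rho(X)]$, we have
\begin{equation}\label{HCR}
(\E[\tilde L-L])^2\le \VAR[L]\cdot\VAR[\rho(X)].
\end{equation}
The lower bound in Theorem \ref{main} is thus a consequence of the next theorem.

\begin{theorem}\label{bias}
There exist $c,C,l_0>0$, depending only on $\mu$, such that for $l\ge l_0$ and $N$ large enough in \eqref{regime}, the shuffled model has a count-preserving modification with
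\[\E[\tilde L-L]\ge c/l\qquad\text{and}\qquad \VAR[\rho(X)]\le C/N .\]
\end{theorem}

Conversely, \eqref{HCR} and the upper bound in Theorem \ref{main} show that every count-preserving modification with $\VAR[\rho(X)]\le A/N$ has mean effect at most $\sqrt{CA}/l$. So the method of \cite{MT2} survives when the counts are fixed, but the best bias available at this cost has order $1/l$.

To return to the setting of \cite{MT2}, take two independent infinite strings with fair first symbols and i.i.d.\ block lengths $l+\xi$, where $\xi$ has law $\mu$. Let $L_n$ be the length of the LCS of their first $n$ symbols. Let $\mathcal{C}_n$ record the numbers of complete blocks of each length in these two prefixes.

\begin{corollary}\label{corn}
There exist $c,C,l_0>0$, depending only on $\mu$, such that for $l\ge l_0$, almost surely,
\[ c\,n/l^3\le\VAR[L_n\,|\,\mathcal{C}_n]\le C\,n/l^3\]
for $n$ large enough.
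\end{corollary}

For one law the order $N/l^2$ appears without any conditioning. Let $D_N:=|X|+|Y|-2L$ be the insertion--deletion distance in the i.i.d.\ model with $a=b=N$ and $\mu_X=\mu_Y=\mu$.

\begin{corollary}\label{cortwo}
With constants depending only on $\mu$, for $l\ge l_0$ and $N$ large enough we have $\VAR[D_N]\ge cN/l^2$. If $\mu$ is uniform on $\{0,1\}$, then also $\VAR[D_N]\le CN/l^2$.
\end{corollary}

In the last case, changing any one block length changes $D_N$ by exactly one, so the Efron--Stein bound equals $N/2$ for every $l$. We make no claim about small $l$. Nor do we estimate $\VAR[\E[L_n|\mathcal{C}_n]]$, so the dependence on $l$ of the unconditional variance of $L_n$ for two block lengths is not determined here.

Several ideas in the proofs come from earlier work. Duan, Matzinger and Popescu \cite{DMP} split off the additive part of an alignment score and analyse the remainder when there are few gaps, all in one string. In our model gaps occur in both strings at a positive rate. Hauser and Matzinger \cite{HM} use a measure-preserving change of one letter to bound from above the number of places where optimal alignments disagree; Lemma \ref{contested} uses this kind of identity in the other direction. That breaking up a long constant stretch can increase the LCS is the theme of \cite{AHM}. Lemma \ref{linear} adapts the polygonal approximation of Leighton and Shor \cite{LS}, and Lemma \ref{higher} adapts Chatterjee's invariance argument for maxima \cite{Ch1}. The upper bound uses the averaging over shifts of Benjamini, Kalai and Schramm \cite{BKS} and the link between noise sensitivity and small variance \cite{Ch2}.

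We need two standard tools. The first is the bounded differences form of the Azuma--Hoeffding inequality \cite{McD}.

\begin{theorem}\label{AH}
Let $f$ be a function of independent variables, and suppose that changing the $i$-th variable changes $f$ by at most $c_i$. If $\sum c_i^2\le s^2$, then $\E e^{\lambda(f-\E f)}\le e^{\lambda^2s^2/8}$ for all real $\lambda$. Hence $\Prob(|f-\E f|\ge v)\le2e^{-2v^2/s^2}$, and $\E\max_{k\le M}(f_k-\E f_k)\le s\sqrt{\ln M}$ for $M$ such functions.
\end{theorem}

The second follows at once from the General Hypercontractivity Theorem \cite[Chapter 10]{OD}. On a product space, let $\omega^t$ be obtained from $\omega$ by resampling each coordinate independently with probability $1-e^{-t}$. Put $P_tf(\omega):=\E[f(\omega^t)|\omega]$.

\begin{theorem}\label{hyper}
For $t,p>0$ there is $\delta>0$ with the following property. On any finite product of finite probability spaces whose atoms have mass at least $p$, every function $0\le q\le1$ satisfies $\E[(P_tq)^2]\le(\E q)^{1+\delta}$.
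\end{theorem}

\section{Alignments by blocks}

From now on $c$, $C$ and the constants in $O(\cdot)$ depend only on $\mu$. A subscript $R$ allows dependence on a parameter $R$ introduced in Section \ref{secmod}. We take first $l$ and then $N$ large, and $o(\cdot)$ refers to $N\to\infty$ with $l$ fixed.

An event holds {\it typically} if in the i.i.d.\ model it fails with probability at most $e^{-\delta N}$, where $\delta>0$ may depend on $l$ and $R$. The shuffled model is the i.i.d.\ model conditioned on an event of probability at least $N^{-C}$. So a typical event also fails with exponentially small probability when one or both strings are shuffled.

\subsection{Schemes and the variables $(m,H,F)$}

A {\it matching} between integer intervals $I$ and $J$ is a set $\pi\subset I\times J$ which is strictly increasing in both coordinates. We write $\pi(i)$ for the partner of $i$, and $m(\pi):=|I|+|J|-2|\pi|$ for the number of unmatched indices. Unless we say otherwise, $I=[1,a]$ and $J=[1,b]$.

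A {\it scheme} $\sigma$ is a sequence of pairs $(I_s,J_s)$ of nonempty sets $I_s\subset[1,a]$, $J_s\subset[1,b]$, such that $\max I_s<\min I_{s+1}$, $\max J_s<\min J_{s+1}$, and all blocks indexed by $I_s$ and $J_s$ carry the same symbol. Its value is
\[v(\sigma):=\sum_s\min\Big\{\sum_{i\in I_s}(l+\xi_i),\ \sum_{j\in J_s}(l+\eta_j)\Big\}.\]
Each scheme gives a common subsequence of length $v(\sigma)$. Conversely, the sets of blocks met by the successive runs of an embedded common subsequence form a scheme. Hence $L=\max_\sigma v(\sigma)$. The set of schemes does not depend on $\xi$ or $\eta$. The pairs with $|I_s|=|J_s|=1$ form a matching $\pi(\sigma)$, and we put $m(\sigma):=m(\pi(\sigma))$.

Let $x_-$ and $x_+$ be the least and the greatest element of $\A$, and let $w:=x_+-x_-$. Write
\[\min\{x,y\}=g_X(x)+g_Y(y)+h(x,y),\]
with bounded functions such that $h$ has $\mu_X$-mean zero in $x$ and $\mu_Y$-mean zero in $y$. If $\bar y$ denotes $y$ minus the mean of $\mu_Y$, then
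\begin{equation}\label{ybar}
h(x_+,y)-h(x_-,y)=\bar y .
\end{equation}
Define
\[H(\pi):=\sum_{(i,j)\in\pi}h(\xi_i,\eta_j),\qquad
S(\sigma):=v(\sigma)-\sum_{i\le a}\Big(\frac l2+g_X(\xi_i)\Big)-\sum_{j\le b}\Big(\frac l2+g_Y(\eta_j)\Big),\]
and $F:=\max_\sigma S(\sigma)$. In the shuffled model $L-F$ is constant. Let $\sigma^*$ be an optimal scheme, chosen by a fixed rule, and let $\pi^*:=\pi(\sigma^*)$.

A pair with $|I_s|+|J_s|\ge3$ spans at least $2|I_s|+2|J_s|-2\ge3\min\{|I_s|,|J_s|\}$ blocks, all of them unmatched. Let $\pen(\sigma)$ be $m(\sigma)/2$ minus the sum of $\min\{|I_s|,|J_s|\}$ over such pairs. Then
\begin{equation}\label{score}
S(\sigma)=H(\pi(\sigma))-l\,\pen(\sigma)+O(m(\sigma)),\qquad m(\sigma)/6\le\pen(\sigma)\le m(\sigma)/2 .
\end{equation}
Changing the length of a matched block changes $S(\sigma)$ by exactly the change in $H$. For an unmatched block the change is at most $C$. In particular $F$ has differences bounded by $C$.

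\subsection{Typical properties of optimal schemes}

\begin{lemma}\label{chain}
Let $\eta_j$, $j\in J$, be i.i.d., and let $f_i$, $i\in I$, be functions with $\E f_i(\eta_j)=0$ and $|f_i|\le u_i$. There is an absolute constant $C$ such that for every integer $m\ge1$,
\[\Prob\Big(\Big|\sum_{(i,j)\in\pi}f_i(\eta_j)\Big|>C\|u\|_2\sqrt m\ \text{ for some matching $\pi\subset I\times J$ with } m(\pi)\le m\Big)\le e^{-m}.\]
\end{lemma}

\begin{proof}
We may assume that all $u_i>0$ and $\|u\|_2=1$. For $k\ge0$, mark the indices at which the partial sums of the $u_i^2$ reach or pass a new positive multiple of $2^{-k}/m$. The marked singletons and the intervals between them partition $I$ into at most $3m2^k$ cells. These partitions are nested, and they eventually consist of singletons. Each unmarked cell has $u^2$-mass at most $2^{-k}/m$.

Let $\pi_k$ be the restriction of $\pi$ to the cells on which $\pi$ is everywhere defined and $\pi(i)-i$ is constant. At most $m$ cells are omitted, and an omitted singleton is unmatched. Hence $\pi_k$ increases to $\pi$, and $\pi\setminus\pi_k$ has $u^2$-mass at most $2^{-k}$.

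The offsets $\pi(i)-i$, started from $\min J-\min I$, have total variation at most $m$. Specifying the omitted cells and the changes of offset, we see that $\pi_k$ takes at most $2^m\binom{3m2^k+m}{m}^2\le e^{Cm(k+1)}$ values. Put $\pi_{-1}:=\emptyset$. By Theorem \ref{AH}, outside an event of probability $2^{-k-1}e^{-m}$, the sums over all possible sets $\pi_k\setminus\pi_{k-1}$ are at most $C\sqrt{m(k+1)2^{-k}}$ in absolute value. Now sum over $k$.
\end{proof}

\begin{lemma}\label{good}
There is a constant $C_1$ such that, with $\bar m:=\lceil C_1N/l^2\rceil$, the following event $G$ holds typically.
\begin{itemize}
\item[(a)] For all matchings $\pi$ and all $x,y\in\A$, the number of $(i,j)\in\pi$ with $(\xi_i,\eta_j)=(x,y)$ differs from $a\mu_X(x)\mu_Y(y)$ by at most $C(\sqrt{Nm(\pi)}+N/l)$.
\item[(b)] Every scheme with $m(\sigma)\ge\bar m$ has $S(\sigma)\le-l\,m(\sigma)/12$.
\item[(c)] $F\ge cN/l$.
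\end{itemize}
\end{lemma}

\begin{proof}
Typically the number of $i$ with $\xi_i=x$ is within $N/l$ of $a\mu_X(x)$. For (a), condition on $\xi$ and apply Lemma \ref{chain}, for every $m\ge N/l^2$, to $f_i(\cdot)=1_{\{\xi_i=x\}}(1_{\{\cdot=y\}}-\mu_Y(y))$. By (a) we have $|H(\pi)|\le C(\sqrt{Nm(\pi)}+N/l)$, and (b) follows from \eqref{score} if $C_1$ is large.

For (c) we may assume that the first symbols agree, since otherwise we leave out one block. Cut the indices into segments of length $M=\lceil Al^2\rceil$. Within each segment use either all the pairs $(i,i)$ or all the pairs $(i,i+2)$, whichever gives the larger $H$. The difference $\Delta$ of the two values of $H$ is a sum of $2M-2$ bounded, centred, uncorrelated terms. So $\E\Delta^2\ge cM$ by \eqref{ybar}, and $\E\Delta^4\le CM^2$ by Theorem \ref{AH}. By H\"older's inequality the larger value has mean $\E|\Delta|/2\ge c\sqrt M$.

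A segment has at most four unmatched blocks, which cost at most $3l$ in \eqref{score}. For a large constant $A$, each segment therefore contributes at least $l$ to the mean of $S$. The $o(N)$ blocks left over cost $o(N)$. Thus $\E F\ge cN/l$, and Theorem \ref{AH} gives (c).
\end{proof}

Let $\Pi$ be the set of matchings with $m(\pi)\le\bar m$. On $G$ we have, by \eqref{score},
\begin{equation}\label{onG}
\pi^*\in\Pi,\qquad H(\pi^*)\ge cN/l,\qquad \max_{\pi\in\Pi}|H(\pi)|\le CN/l .
\end{equation}
A matching is determined by its unmatched indices, so
\begin{equation}\label{entropy}
\ln|\Pi|\le CNl^{-2}\ln l .
\end{equation}

\section{Effect of a random exchange of two block lengths}\label{secmod}

Here we prove Theorem \ref{bias}. Let us first describe the idea. A uniformly random exchange of two block lengths lowers the value of $\sigma^*$ by about $1/l$ on average. It also preserves the law of $X$, so competing schemes must make up this loss. We shall exchange a longest block with a shortest one, favouring places where each is surrounded by blocks of its own length. There the loss almost disappears, while a fixed share of the compensation remains.

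\subsection{The random modification}

Let $R=2^\nu$, where the integer $\nu\ge2$ will be chosen depending only on $\mu$. Put
\[k(r):=\max\Big\{0,\ 1-\frac{\ln(1+|r|)}{\ln R}\Big\},\qquad r\in\mathbb{Z}.\]
Then $k(0)=1$, $0\le k\le1$, and for all $d\in\mathbb{Z}$,
\begin{equation}\label{kernel}
\sum_r k(r)^2\le CR/\nu^2,\qquad \sum_r(k(r+d)-k(r))^2\le C|d|/\nu^2 .
\end{equation}
Indeed, the inequality $\sum_{r=1}^M\ln^2(M/r)\le CM$ gives the first bound and the part $|r|\le2|d|$ of the second. Each remaining term is at most $Cd^2/(\nu r)^2$.

Let $e_i^\pm:=1_{\{\xi_i=x_\pm\}}/\mu_X(x_\pm)-1$ for $1\le i\le a$, and $e_i^\pm:=0$ otherwise. Define
\[\Phi_i:=\prod_{|r|<R}\big(1+k(r)e^+_{i+r}\big)\big(1+k(r)e^-_{i+2R+r}\big).\]
We have $0\le\Phi_i\le B_R$ for a constant $B_R$, and $\E\Phi_i=1$ in the i.i.d.\ model. For $1\le i\le a-2R$, let $\tau_i$ exchange $\xi_i$ and $\xi_{i+2R}$. For these $i$, the weight $\Phi_i$ vanishes unless $\xi_i=x_+$ and $\xi_{i+2R}=x_-$.

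The modification picks $i$ uniformly in $[1,a-2R]$ and applies $\tau_i$ with probability $\Phi_i/B_R$. In the shuffled model its density is
\[\rho=1+\frac1{B_R(a-2R)}\sum_{i=1}^{a-2R}(\Phi_i\circ\tau_i-\Phi_i).\]
A transposition changes the sum by at most $C_R$. Revealing the random order one position at a time thus gives a martingale with increments bounded by $C_R$, and so
\begin{equation}\label{density}
\VAR[\rho(X)]\le C_R/N .
\end{equation}

\subsection{The effect on the optimal scheme}

The next two lemmas treat the linear terms and the higher terms of $\Phi_i$.

\begin{lemma}\label{linear}
Let $e$ be $e^+$ or $e^-$, let $|r_0|\le2R$, and put $\zeta_i:=\sum_rk(r)e_{i+r_0+r}$. For $l\ge l_0(R)$, typically,
\[\max_{\pi\in\Pi}\Big|\sum_{(i,j)\in\pi}\zeta_i\bar\eta_j\Big|\le C\nu^{-1/4}\sqrt{\ln\nu}\;\frac Nl .\]
\end{lemma}

\begin{proof}
Choose a multiple $\Lambda$ of $R$ with $b/l^2+\bar m\le\Lambda\le CN/l^2$. Let $\mathcal{T}$ be the set of functions $d:\{0,\dots,b\}\to\mathbb{Z}$ with $d(0)=0$ and total variation at most $3\Lambda$. Then $\ln|\mathcal{T}|\le C\Lambda\ln l$. Put $Q(d):=\sum_{j=1}^b\zeta_{j+d(j)}\bar\eta_j$.

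Given $\pi\in\Pi$, set $d(j)=i-j$ for $(i,j)\in\pi$, and $d(j)=d(j-1)$ for unmatched $j$. This $d$ has variation at most $\bar m$, and $Q(d)$ differs from the sum in the lemma by $O_R(\bar m)$. So it is enough to bound $Q(d)$.

{\it Step 1: increments.} Typically, for all $d,d'\in\mathcal{T}$,
\begin{equation}\label{metric}
\sum_j(\zeta_{j+d(j)}-\zeta_{j+d'(j)})^2\le\frac{C\|d-d'\|_1}{\nu^2}+\frac N{\sqrt l},\qquad
\sum_j\zeta_{j+d(j)}^2\le\frac{CRN}{\nu^2}+\frac N{\sqrt l}.
\end{equation}
To see this, keep only those $j$ at which both $j+d(j)$ and $j+d'(j)$ attain a strict running maximum. This removes at most $6\Lambda$ terms. The remaining sums have differences bounded by $C_R$, and their means are bounded by \eqref{kernel}. A deviation of $N/(2\sqrt l)$ has probability at most $2e^{-c_RN/l}$, which allows a union bound over $\mathcal{T}^2$.

{\it Step 2: coarse approximations.} Consider curves $\gamma=(\gamma^1,\gamma^2):[0,\Lambda]\to\mathbb{R}^2$ which start at the origin, have speed at most $2$, and whose first coordinate is nondecreasing and reaches $b/l^2$. Put $D_\gamma(x):=\int1_{\{\gamma^1(t)<x\}}\,d\gamma^2(t)$. This is the height at which $\gamma$ first reaches the abscissa $x$. For two such curves $\gamma$ and $\beta$, comparison with $(\gamma^1,\beta^2)$ gives
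\begin{equation}\label{area}
\int_0^{b/l^2}|D_\gamma-D_\beta|\,dx\le\int|\gamma^2-\beta^2|\,d\gamma^1+\int|\gamma^1-\beta^1|\,|d\beta^2|\le4\int_0^\Lambda|\gamma-\beta|\,dt .
\end{equation}

Let $\gamma$ now trace at unit speed the graph of $x\mapsto d(\lceil l^2x\rceil)$, including its vertical segments, and then continue horizontally. Thus $D_\gamma(j/l^2)=d(j)$. For $0\le s\le\nu$, let $\gamma_s$ interpolate $\gamma$ linearly between the times in $2^s\mathbb{Z}$. The velocities $\dot\gamma_s$ are averages of $\dot\gamma$ over nested partitions. By orthogonality,
\[\alpha_s^2:=\frac1\Lambda\int_0^\Lambda|\dot\gamma_s-\dot\gamma_{s+1}|^2dt\qquad\text{satisfies}\qquad\sum_{s=0}^{\nu-1}\alpha_s^2\le1 .\]
Since $\gamma_s$ and $\gamma_{s+1}$ agree at the times in $2^{s+1}\mathbb{Z}$, we also have $\int|\gamma_s-\gamma_{s+1}|\le2^{s+1}\Lambda\alpha_s$.

Round both coordinates of the vertices of $\gamma_s$ up to multiples of $2^s/\nu$, and call the resulting polygon $\tilde\gamma_s$. Put $d_s(j):=\lfloor D_{\tilde\gamma_s}(j/l^2)\rfloor$. Then $d_s\in\mathcal{T}$. Each side of $\tilde\gamma_s$ has at most $C\nu^2$ possible increments, so $d_s$ takes at most $\exp(C\Lambda2^{-s}\ln\nu)$ values. Taking integer parts and replacing sums by integrals costs $O(N)$ in the $\ell^1$ norm. Hence \eqref{area} gives
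\[\|d_s-d_{s+1}\|_1\le CN2^s(\alpha_s+\nu^{-1}+2^{-s})\quad(0\le s<\nu),\qquad\|d_0-d\|_1\le CN .\]

{\it Step 3: fine approximations and summation.} For $s_0\le s<0$, where $s_0:=-\lceil2\log_2l\rceil$, let $d_s$ be $d$ frozen at the left ends of consecutive intervals of length $\lceil2^sl^2\rceil$. Then $d_{s_0}=d$, $d_s\in\mathcal{T}$ and $\|d_s-d\|_1\le CN2^s$. As in Lemma \ref{chain}, $d_s$ takes at most $\exp(C\Lambda|s|)$ values.

Condition on $\xi$ and apply Theorem \ref{AH} to $Q(d_\nu)$ and to each $Q(d_s)-Q(d_{s+1})$, with a union bound at each level. By \eqref{metric}, typically, for all the functions $d$ under consideration,
\[|Q(d)|\le\frac{C\sqrt{\ln\nu}}{\nu}\,\frac Nl\Big(1+\sum_{s<0}\sqrt{|s|2^s}+\sum_{s=0}^{\nu-1}\sqrt{\alpha_s+\nu^{-1}+2^{-s}}\Big)+C_R\frac{N(\ln l)^{3/2}}{l^{5/4}} .\]
By H\"older's inequality the bracket is at most $C\nu^{3/4}$.
\end{proof}

\begin{lemma}\label{higher}
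For $1\le i\le a$, let $\chi_i$ be a function of the $\xi_{i'}$ with $|i'-i|\le3R$, bounded by $C_R$. Assume that $\E[\chi_i|\xi_{i'}]=0$ for all $i,i'$ in the i.i.d.\ model. For $l\ge l_0(R)$, typically,
\[\Big|\sum_{(i,j)\in\pi^*}\chi_i\bar\eta_j\Big|\le C_RNl^{-9/8}.\]
\end{lemma}

\begin{proof}
For an array $W=(W_{i,y})_{i\le a,\,y\in\A}$ define
\[\Gamma(W):=\max_{\sigma:\,m(\sigma)\le\bar m}\Big\{\sum_{(i,j)\in\pi(\sigma)}W_{i,\eta_j}-l\,\pen(\sigma)\Big\}.\]
Let $\theta=\pm l^{-1/8}$, $W_{i,y}:=h(\xi_i,y)$ and $W'_{i,y}:=W_{i,y}+\theta\chi_i\bar y$. The two terms of $W'$ are centred and uncorrelated, and the covariance matrix of $(\chi_i)$ has norm at most $C_R$. By \eqref{ybar}, $(\sum_yu_y\bar y)^2\le C\,\E(\sum_yu_yW_{i,y})^2$ for every vector $u$. So for some $K\le C_R$, the array $W'':=\sqrt{1+K\theta^2}\,W$ satisfies $\COV[W']\le\COV[W'']$ as quadratic forms.

Condition on $\eta$. Then $\Gamma$ is a maximum of at most $|\Pi|$ affine functions $A_\pi$ with linear coefficients in $\{0,1\}$. The function $\Gamma_\beta:=\beta^{-1}\ln\sum_\pi e^{\beta A_\pi}$ is convex, lies within $\beta^{-1}\ln|\Pi|$ of $\Gamma$, and has third partial derivatives bounded by $\beta^2$. Take independent copies of $W'$ and $W''$, and put $V_t:=\sqrt t\,W'+\sqrt{1-t}\,W''$. For each coordinate $p=(i,y)$,
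\[\E[W'_p\,\partial_p\Gamma_\beta(V_t)]=\sqrt t\sum_{p'}\E[W'_pW'_{p'}]\;\E[\partial_p\partial_{p'}\Gamma_\beta(V_t)]+O_R(t\beta^2).\]
To check this, note that $W'_p$ is independent of the coordinates outside a neighbourhood of $O_R(1)$ coordinates $p'$. Expand $\partial_p\Gamma_\beta$ to first order around the point where these $W'_{p'}$ are set to zero. The constant term contributes nothing. In each linear term, set the neighbourhood of $p'$ to zero as well inside the second derivative, factor the expectation, and restore the coordinates. Each step costs $O_R(t\beta^2)$.

The same formula holds for $W''$, with $1-t$ in place of $t$. Therefore
\[\frac d{dt}\E\Gamma_\beta(V_t)=\tfrac12{\rm tr}\big((\COV[W']-\COV[W''])\,\E\nabla^2\Gamma_\beta(V_t)\big)+O_R(N\beta^2)\le C_RN\beta^2 .\]
With $\beta=l^{-2/3}$ and \eqref{entropy}, we get $\E\Gamma(W')\le\E\Gamma(W'')+C_RNl^{-4/3}\ln l$.

We return to the original arrays. By Theorem \ref{AH}, typically $\Gamma(W')\le\Gamma(W'')+Nl^{-5/4}$. On $G$, \eqref{score} and \eqref{onG} give
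\[\Gamma(W')\ge F-C\bar m+\theta\sum_{(i,j)\in\pi^*}\chi_i\bar\eta_j,\qquad\Gamma(W'')\le F+C\bar m+C_R\theta^2N/l .\]
Combine the three inequalities for both signs of $\theta$.
\end{proof}

Expanding the product gives
\[\Phi_i=1+\sum_rk(r)e^+_{i+r}+\sum_rk(r)e^-_{i+2R+r}+\psi_i,\]
where each term of $\psi_i$ is a product of centred factors from at least two different sites. In $\Phi_{i-2R}-\Phi_i$ the constants cancel. Lemma \ref{linear} applies to the four linear sums, and Lemma \ref{higher} to $\chi_i=\psi_{i-2R}-\psi_i$. So for $l\ge l_0(R)$, typically,
\begin{equation}\label{loss}
\Big|\sum_{(i,j)\in\pi^*}(\Phi_{i-2R}-\Phi_i)\bar\eta_j\Big|\le C\nu^{-1/4}\sqrt{\ln\nu}\;\frac Nl .
\end{equation}

\subsection{The gain from competing schemes}

Call an index $i$ {\it contested} if it is matched in $\pi^*$ and there is a scheme $\sigma$ with $v(\sigma)\ge L-2w+1$ and $(i,\pi^*(i))\notin\pi(\sigma)$. Let $U$ be the number of contested indices.

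\begin{lemma}\label{contested}
In the shuffled model, $\E U\ge cN/l$.
\end{lemma}

\begin{proof}
Exchange $\xi_i$ and $\xi_{i'}$, where $i,i'$ are independent and uniform on $[1,a]$. The mean change of $L$ is zero. Write this change as $\Delta_1+\Delta_2$, where $\Delta_1$ is the change in the value of the old optimal scheme $\sigma^*$. If $i$ and $i'$ have partners $j$ and $j'$ in $\pi^*$, then
\[\Delta_1=h(\xi_{i'},\eta_j)+h(\xi_i,\eta_{j'})-h(\xi_i,\eta_j)-h(\xi_{i'},\eta_{j'}).\]
In the shuffled model $\sum_ih(\xi_i,y)=0$ for every $y$. So the average of $\Delta_1$ over $i,i'$ is $-2|\pi^*|H(\pi^*)/a^2+O(m(\pi^*)/N)$. By \eqref{onG} we get $\E\Delta_2=-\E\Delta_1\ge c/l$.

The exchange alters the value of any scheme by at most $w$, so $0\le\Delta_2\le2w$. Suppose that $\Delta_2>0$ and that $i,i'$ are both matched. As values are integers, a new optimal scheme had old value at least $L-2w+1$. It cannot contain both $(i,j)$ and $(i',j')$, because then its value would also change by $\Delta_1$. Hence $i$ or $i'$ is contested. It follows that $\E\Delta_2\le4w\,\E[U+m(\pi^*)]/a$, and $\E m(\pi^*)\le CN/l^2$.
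\end{proof}

For matchings $\pi,\pi'$, let $\mathcal{R}(\pi,\pi')$ be the set of $i$ such that $i$ and $i+2R$ are matched in both, and no pair of $\pi\cap\pi'$ has its first coordinate in $[i,i+2R]$. For such $i$ define the event
\[A_i(\pi,\pi'):=\{\eta_{\pi(i)}=\eta_{\pi'(i+2R)}=x_+,\quad\eta_{\pi'(i)}=\eta_{\pi(i+2R)}=x_-\}.\]

\begin{lemma}\label{detours}
On $G$ there is $\pi'\in\Pi$ with $|\mathcal{R}(\pi^*,\pi')|\ge U/2-C_R\bar m$ and the following property. If $i\in\mathcal{R}(\pi^*,\pi')$, $\Phi_i>0$ and $A_i(\pi^*,\pi')$ holds, then $L\circ\tau_i\ge L-w+1$.
\end{lemma}

\begin{proof}
Let $\sigma$ witness that $i$ is contested. Take the last pair of $\pi(\sigma)\cap\pi^*$ before $i$ and the first one after $i$, using $(0,0)$ and $(a+1,b+1)$ if necessary. We call the part of $\sigma$ between them a {\it detour}. Its {\it span} is the open real interval between the first coordinates of these two pairs. Exchanging this part between $\sigma$ and $\sigma^*$ produces two schemes whose values add up to $v(\sigma)+L$. Neither value exceeds $L$, so inserting the detour into $\sigma^*$ costs at most $2w-1$.

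Take a minimal family of spans covering the contested indices. Listed from left to right, its odd members are pairwise disjoint, and so are its even members. One of these two subfamilies covers at least $U/2$ indices. Insert all its detours into $\sigma^*$, call the result $\sigma'$, and put $\pi':=\pi(\sigma')$.

Between the two end pairs of a detour, at least one of $\pi^*,\pi'$ leaves an index unmatched, as otherwise they would coincide there. So there are at most $\bar m+m(\pi')$ detours, and $S(\sigma')\ge-2w(\bar m+m(\pi'))$. For $l>48w$, Lemma \ref{good}(b) now forces $m(\pi')<\bar m$.

A covered index $i$ belongs to $\mathcal{R}(\pi^*,\pi')$ unless it is within $2R$ of the right end of its span, or one of $i,i+2R$ is unmatched in $\pi^*$ or $\pi'$. This gives the bound on $|\mathcal{R}(\pi^*,\pi')|$.

If $i\in\mathcal{R}(\pi^*,\pi')$, then $i$ and $i+2R$ lie in the span of a single selected detour. Insert only this detour into $\sigma^*$. The resulting scheme has value at least $L-2w+1$. If $\Phi_i>0$ and $A_i(\pi^*,\pi')$ holds, $\tau_i$ raises this value by $w$.
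\end{proof}

\begin{proof}[Proof of Theorem \ref{bias}]
Fix $\pi,\pi'\in\Pi$ and write $\mathcal{R}=\mathcal{R}(\pi,\pi')$. The indices which $A_i$ requires to carry $x_+$ are different from those required to carry $x_-$. Hence in the i.i.d.\ model $\E[\Phi_i1_{A_i}]\ge2c_0$, with $c_0>0$ {\it independent of $R$}. The sum of $\Phi_i1_{A_i}$ over $\mathcal{R}$ depends on at most $C_R|\mathcal{R}|$ variables and has differences bounded by $C_R$. It is therefore below $c_0|\mathcal{R}|$ with probability at most $2e^{-c_R|\mathcal{R}|}$. Take a union bound over the pairs with $|\mathcal{R}|\ge C_RNl^{-2}\ln l$, using \eqref{entropy}. Typically, for all $\pi,\pi'\in\Pi$,
\begin{equation}\label{gain}
\sum_{i\in\mathcal{R}(\pi,\pi')}\Phi_i1_{A_i(\pi,\pi')}\ge c_0|\mathcal{R}(\pi,\pi')|-C_RNl^{-2}\ln l .
\end{equation}

We pass to the shuffled model. Suppose that $\Phi_i>0$ and that $i,i+2R$ are matched in $\pi^*$. Then $\tau_i$ changes $v(\sigma^*)$ by $\bar\eta_{\pi^*(i+2R)}-\bar\eta_{\pi^*(i)}$, which is a lower bound for $L\circ\tau_i-L$. On $A_i(\pi^*,\pi')$ this change equals $-w$, and Lemma \ref{detours} improves the bound by one. So on $G$,
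\[\sum_{i=1}^{a-2R}\Phi_i\,(L\circ\tau_i-L)\ge\sum_{(i,j)\in\pi^*}(\Phi_{i-2R}-\Phi_i)\bar\eta_j+\sum_{i\in\mathcal{R}(\pi^*,\pi')}\Phi_i1_{A_i(\pi^*,\pi')}-C_R\bar m .\]
The left side is always $O_R(N)$, so events of exponentially small probability contribute $o(1)$ to its mean. By \eqref{loss}, \eqref{gain} and Lemmas \ref{contested} and \ref{detours}, this mean is at least
\[\big(c_1-C\nu^{-1/4}\sqrt{\ln\nu}\,\big)\frac Nl-C_R\frac{N\ln l}{l^2},\]
where $c_1>0$ and $C$ do not depend on $R$. Choose first $\nu$ and then $l_0$ so that this exceeds $c_1N/(2l)$. Dividing by $B_R(a-2R)$ gives $\E[\tilde L-L]\ge c/l$. Together with \eqref{density}, this proves the theorem.
\end{proof}

\section{Upper bound for the fluctuation}

\subsection{The i.i.d.\ model}

\begin{proposition}\label{iid}
In the i.i.d.\ model, $\VAR[F]\le CN/l^2$ for $l\ge l_0$ and $N$ large enough.
\end{proposition}

The effect of $\xi_i$ on $F$ is governed by a centred function of the length of its partner. After a little noise, the partner is spread over many distant parts of $Y$. We show that an average over such partners is small unless many blocks are left unmatched.

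\medskip
\begin{proof}
Put $t:=l^{-2}$, $K:=l^3$, $M:=l^8$ and $Z:=\lfloor N^{1/4}\rfloor$.

{\it Step 1: shifts and noise.} Extend both sequences by $2Z$ independent terms, and let $\omega$ denote all the variables. For $z=(z_1,z_2)\in\{0,2,\dots,2Z-2\}^2$, let $F_z$ be $F$ computed from $(\xi_{z_1+i})_{i\le a}$ and $(\eta_{z_2+j})_{j\le b}$. Let $\bar F$ be the average of the $F_z$. Even shifts preserve the symbols of the blocks, so $|\bar F-F|\le ClZ=o(\sqrt N)$. It suffices to bound $\VAR[\bar F]$.

Let $\mathcal{E}(f):=\sum_p\E(f(\omega)-f(\omega^{(p)}))_+^2$, where $\omega^{(p)}$ has the coordinate $p$ resampled. On the component of degree $d$ in the Hoeffding decomposition, $\mathcal{E}$ has eigenvalue $d$ and $P_t$ has eigenvalue $e^{-td}$. Since $1\le2td+de^{-2td}$ for $d\ge1$,
\begin{equation}\label{spectral}
\VAR[\bar F]\le2t\,\mathcal{E}(\bar F)+\mathcal{E}(P_t\bar F)\le CN/l^2+\mathcal{E}(P_t\bar F).
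\end{equation}
By symmetry we need only treat the $\xi$-coordinates in $\mathcal{E}(P_t\bar F)$.

Choose $z$ uniformly, and let $\pi$ be the matching of the optimal scheme for $F_z(\omega^t)$, written in the indices of the extended sequences. Then $\E m(\pi)\le CN/l^2$. Let $\kappa_i$ indicate that $\xi_i$ was not resampled. For $x,x'\in\A$, put $\varphi:=h(x,\cdot)-h(x',\cdot)$. Put $V_i:=\kappa_i\varphi(\eta^t_{\pi(i)})$ if $i$ is matched, and $V_i:=0$ otherwise. If $\xi_i=x$ is replaced by $x'$, we may keep the same noise and the same scheme, which gives
\[P_t\bar F(\omega)-P_t\bar F(\omega^{i\to x'})\le\E[V_i|\omega]+C\,\Prob(i\text{ unmatched}\,|\,\omega).\]
The squares of the last terms have total mean at most $CN/l^2$. It remains to bound $\E\|\E[V|\omega]\|_2^2$ for fixed $x,x'$.

Given $\omega$, take $K$ independent copies of the noise and of $z$. They produce $\kappa^k,\eta^k,\pi^k,V^k$ for $1\le k\le K$. Let $\bar V:=K^{-1}\sum_kV^k$. By Jensen's inequality it is enough to prove
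\begin{equation}\label{goal}
\E\|\bar V\|_2^2\le CN/l^2 .
\end{equation}

{\it Step 2: the copies use different parts of $Y$.} Cut $[1,a+2Z]$ into windows $W$ of length $M$, the last one possibly shorter. Let $J_W$ be the smallest interval containing $\pi(W)$, which may be empty, and define $J_W^k$ in the same way from $\pi^k$. Call $W$ {\it bad} if two of $J^1_W,\dots,J^K_W$ intersect.

Let $q_{W,j}(\omega)$ be the proportion of shifts $z$ for which the optimal scheme of $F_z(\omega)$ has $j\in J_W$. Its mean is the probability that $j-z_2\in J_{W-z_1}$ in the unshifted model. For a given matching, disjoint windows have disjoint intervals. So for fixed $z_2$ this event holds for at most $M$ values of $z_1$. Therefore $\E q_{W,j}\le M/Z$, and also $\sum_{W,j}q_{W,j}\le b$. By Theorem \ref{hyper}, the mean number of bad windows is at most
\begin{equation}\label{bad}
K^2\sum_{W,j}\E[(P_tq_{W,j})^2]\le K^2(M/Z)^\delta\,b=o(N).
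\end{equation}

{\it Step 3: one window.} Condition on all the $\kappa^k$. The vectors $(\eta_j^1,\dots,\eta_j^K)$ are i.i.d.\ in $j$, and each component has law $\mu_Y$. Fix a window $W$ and deterministic, pairwise disjoint intervals $\mathbf{J}=(J^1,\dots,J^K)$. For a matching $\varpi\subset W\times J^k$, let $V^k(\varpi)\in\mathbb{R}^W$ have entries $\kappa_i^k\varphi(\eta^k_{\varpi(i)})$, and zero at unmatched indices. With a constant $\lambda$ chosen below, define
\[\Psi(W,\mathbf{J}):=\max_{\varpi^1,\dots,\varpi^K}\Big\{\Big\|\frac1K\sum_kV^k(\varpi^k)\Big\|_2^2-\frac\lambda K\sum_km(\varpi^k)\Big\}.\]
If the intervals are not pairwise disjoint, put $\Psi(W,\mathbf{J}):=0$.

Let $\mathcal{N}$ be the set of vectors in $[-C,C]^W$ with entries in $l^{-1}\mathbb{Z}$, where $C\ge\|\varphi\|_\infty+1$. Then $\ln|\mathcal{N}|\le CM\ln l$. From $\|v\|_2^2=2\langle u,v\rangle-\|u\|_2^2+\|u-v\|_2^2$ we get
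\[\Psi(W,\mathbf{J})\le\frac M{l^2}+\max_{u\in\mathcal{N}}\frac1K\sum_k\Psi_k(u),\qquad
\Psi_k(u):=\max_\varpi\big\{2\langle u,V^k(\varpi)\rangle-\|u\|_2^2-\lambda m(\varpi)\big\}.\]
Let $s\ge1$ be an integer, and apply Lemma \ref{chain} for every $m\ge s$. With probability at least $1-2e^{-s}$, every $\varpi$ satisfies
\[2\langle u,V^k(\varpi)\rangle\le C\|u\|_2\sqrt{m(\varpi)+s}\le\|u\|_2^2+\lambda(m(\varpi)+s),\]
where $\lambda:=C^2/4$ depends only on $\mu$. Thus $\E e^{\Psi_k(u)/(2\lambda)}\le C$. For fixed $u$ the $\Psi_k(u)$ are independent, because the intervals are disjoint. Bounding the exponential of the maximum by a sum over $\mathcal{N}$ and using Jensen's inequality, we find
\begin{equation}\label{window}
\E\Psi(W,\mathbf{J})\le\frac M{l^2}+\frac{2\lambda}K(\ln|\mathcal{N}|+CK)\le\frac{CM}{l^2}.
\end{equation}

{\it Step 4: all windows.} Call an array of intervals $(J_W^k)$ {\it admissible} if, for each $k$, its nonempty intervals lie in $[1,b+2Z]$, are disjoint, and increase with $W$. Listing the endpoints in order shows that there are at most $\exp(CKNM^{-1}\ln M)$ admissible arrays. The array from Step 2 is one of them, so
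\[\|\bar V\|_2^2\le\max_{\rm admissible}\sum_W\Psi(W,\mathbf{J}_W)+\frac\lambda K\sum_km(\pi^k)+CM\cdot\#\{\text{bad windows}\}.\]
For a fixed admissible array, each $\eta_j^k$ enters at most one term of the sum and changes it by at most $C/K$. So changing the whole vector $(\eta^1_j,\dots,\eta_j^K)$ changes the sum by at most $C$. By Theorem \ref{AH} and \eqref{window}, the maximum has mean at most
\[CN/l^2+CN\sqrt{K\ln M/M}\le CN/l^2 .\]
Together with \eqref{bad} and $\E m(\pi^k)\le CN/l^2$, this proves \eqref{goal}. The proposition now follows from \eqref{spectral}.
\end{proof}

\subsection{Fixing the block counts}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound follows from Theorem \ref{bias} and \eqref{HCR}.

For the upper bound, let $(\hat\xi,\hat\eta)$ follow the shuffled model and $(\xi,\eta)$ the i.i.d.\ model with the same $\mu_X,\mu_Y$. Couple $\xi$ and $\hat\xi$ by applying one independent uniform permutation to their sorted lists. They differ in $D$ places, where
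\[D\le\sum_{x\in\A}\big|\#\{i:\xi_i\le x\}-\#\{i:\hat\xi_i\le x\}\big|,\]
so $\E D^2\le CN$. Given $(\xi,\eta)$, the indices at which $x$ is replaced by $x'$ form a uniform subset of $\{i:\xi_i=x\}$ of a known size.

Evaluate the optimal scheme of $(\xi,\eta)$ at $(\hat\xi,\eta)$. A replacement at $i$ contributes $h(x',\eta_{\pi^*(i)})-h(x,\eta_{\pi^*(i)})$ if $i$ is matched, and at least $-C$ otherwise. On $G$, Lemma \ref{good}(a) and \eqref{onG} show that the average of these bounded numbers over $\{i:\xi_i=x\}$ is $O(1/l)$. Their sum over a uniform subset of size at most $D$ has second moment at most $C(D^2/l^2+D)$. Hence
\[\E\big(F(\xi,\eta)-F(\hat\xi,\eta)\big)_+^2\le CN/l^2+o(N).\]
The opposite difference is bounded in the same way, by conditioning on $(\hat\xi,\eta)$ and on the counts of $\xi$, and using the optimal scheme of $(\hat\xi,\eta)$.

Now replace $\eta$ by $\hat\eta$ in the same manner. We obtain $\E(F(\xi,\eta)-F(\hat\xi,\hat\eta))^2\le CN/l^2$. Proposition \ref{iid} then gives $\VAR[F(\hat\xi,\hat\eta)]\le CN/l^2$, and in the shuffled model $L-F$ is constant.
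\end{proof}

\begin{proof}[Proof of Corollary \ref{corn}]
Given $\mathcal{C}_n$ and the first symbols, the lengths of the complete blocks of the two prefixes are in independent uniform orders. Delete the incomplete last blocks. If a string starts with $1$, move its first block to the end, changing its symbol if necessary. These operations change the LCS by $O(l)$ and produce, given $\mathcal{C}_n$, the shuffled model with both strings starting with $0$. By the strong law of large numbers, \eqref{regime} holds almost surely with $N=n/(l+\E\xi)$. Now apply Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cortwo}]
Given the block counts, $D_N+2L$ is constant and the strings follow the shuffled model. The lower bound follows from Theorem \ref{main}, the strong law of large numbers and Fatou's lemma. If $\mu$ is uniform on $\{0,1\}$, then
\[\min\{x,y\}=\Big(\frac x2-\frac18\Big)+\Big(\frac y2-\frac18\Big)+\Big(x-\frac12\Big)\Big(y-\frac12\Big).\]
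Hence $D_N=N/2-2F$, and the upper bound is Proposition \ref{iid}.
\end{proof}

\end{document}
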